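\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Policy Iteration for Exploratory Optimal Stopping,\\ with an Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{DSXZ} that policy iteration for penalized, entropy-regularized optimal stopping converges at a factorial rate. The proof consists of the ordinary product rule, applied along each sample path, and one induction. It needs no equation for the optimal value, no comparison principle, no stochastic calculus and no policy improvement theorem. The only property of the state that it uses is the Markov property. For a penalty factor $K$ and a horizon $T$, it yields the rate $(KT)^n/n!$ in place of $(2KT)^n/n!$, with the same leading constant. The same calculation also gives policy improvement and, with a few more lines, the faster rate $(KT/n)^n$.

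\medskip\noindent\textbf{Keywords:} Optimal stopping, policy iteration, entropy regularization, convergence rate.
\end{abstract}

\section{Introduction}

An agent facing an optimal stopping problem weighs a payoff available now against what waiting may bring. If she has to learn the value of waiting from data, it helps to make the decision a random one. \citet{Dong} developed this idea within the continuous-time reinforcement learning framework of \citet{WZZ}. In the later formulation of \citet{DSXZ}, the agent stops at rate $K\pi$, where $K$ is a penalty factor and $\pi\in[0,1]$ is her control, and she is rewarded for the entropy of the Bernoulli law with parameter $\pi$.

The resulting algorithms are based on policy iteration, which alternately evaluates a policy and replaces it by the greedy one. The main theoretical guarantee of \citet[Theorem 3.2]{DSXZ} is that, for a bounded payoff and a horizon $T$, the error of the $(n+1)$-th policy is at most an explicit constant times $(2KT)^n/n!$. Their proof subtracts the partial differential equation (PDE) of an iterate from the Hamilton--Jacobi--Bellman equation, computes the entropy terms, and applies the maximum principle. It therefore relies on the optimal value and the iterates being classical solutions of their equations. Related rates appear in \citet[Theorem 3.4]{Dong} for another regularizer, in \citet{YWP} under ambiguity, and in \citet{HLYZ} for optimal switching.

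This paper derives the theorem directly from the definition of the value, using two observations. One is that the \emph{realized} return of a policy, unlike its value function, solves an ordinary differential equation along each path. The product rule then bounds the error of an iterate by $K$ times the time integral of its distance from the preceding iterate. The other is that two functions lying in a band below the optimal value differ by at most the width of the band. So if all the iterates from some index on lie in a band of width $\phi(t)$, then those from the next index on lie in a band of width $K\int_t^T\phi(s)\dd s$. Repeated integration produces the factorial.

The closest earlier proof, and the shortest we know, is that of \citet[Theorem 3.2]{CFL}. They randomize over an interval of intensities and obtain the analogue of the rate $(KT)^n/n!$ with backward stochastic differential equations (BSDEs). In particular, the removal of the factor $2^n$ and the idea of bounding the error by the last increment are already in their work. Our argument does without three parts of theirs. First, they need the well-posedness of a nonlinear BSDE for the optimal value, whereas we use only its definition as a supremum, and do not even need it to be measurable. Second, they show that the iterates increase by means of the BSDE comparison theorem, whereas the order of the iterates within a band is irrelevant to us. Third, they estimate the increments first and transfer the estimate to the error afterwards, whereas we need a single inequality.

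Our Lemma \ref{lem:pd} is a performance difference formula in the sense of \citet{KL}; see \citet{ZTY} for a version in continuous time. For stopping intensities, \citet[Section 4]{BHW} establish such a formula, then policy improvement, and then factorial convergence. \citet[Lemma 3.1]{WZ} prove the formula for Borel policies without entropy, by choosing a continuous version of a martingale and applying the stochastic product rule. They combine it with the monotonicity of the iterates to study increasing intensity caps. The formula is thus not ours. What we add is its derivation from realized returns, in which no martingale appears, and the band argument, which makes monotonicity unnecessary. Induction over all sufficiently late iterates is itself a familiar device in the study of asynchronous algorithms \citep[Section 6.2]{BT}.

Section \ref{sec:problem} sets up the problem and states the one lemma we need. Section \ref{sec:pi} states the results on policy iteration, and Section \ref{sec:conclusion} offers closing comments. The proofs are in Appendix \ref{app:proofs}, whose first two subsections make up the whole proof of the convergence theorem.

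\section{Exploratory stopping over a finite horizon}\label{sec:problem}

Let $T,K,\lambda>0$, and let $W$ be a Brownian motion with respect to a filtration $\{\F_s\}$. The state is the $\R^d$-valued solution of
\[
\mathrm{d}X_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd W_s,
\]
where $b$ and $\sigma$ are continuous, and Lipschitz in the state uniformly in time. We write $\E_{t,x}$ for expectation when $X$ starts from $x$ at time $t$.

All that we use about $X$ is its Markov property, in the following standard form (see, e.g., \citealp[Chapters 5 and 6]{SV}). If $\Phi_s$ is a jointly Borel function of $s$ and the path $(X_r)_{r\in[s,T]}$, and is nonnegative, then $u(s,x):=\E_{s,x}[\Phi_s]$ is Borel and
\begin{equation}\label{markov}
\E_{t,x}[\Phi_s\mid\F_s]=u(s,X_s)\quad\text{a.s., for each } s\in[t,T].
\end{equation}
By taking positive and negative parts, the same is true for integrable $\Phi_s$.

The payoff $g:[0,T]\times\R^d\to\R$ is a Borel function such that
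\[
\xi_t:=K\int_t^T|g(s,X_s)|\dd s+\lambda T\log2+|g(T,X_T)|
\]
satisfies $\E_{t,x}[\xi_t]<\infty$ for all $(t,x)$. Every bounded Borel $g$ qualifies.

\subsection{Returns and values}

A \emph{control} is a progressively measurable process $a$ with values in $[0,1]$. The running reward of the action $p\in[0,1]$ is
\[
f(s,x,p)=Kp\,g(s,x)-\lambda\mathscr{H}(p),\qquad
\mathscr{H}(p)=p\log p+(1-p)\log(1-p)\in[-\log2,0],
\]
and we abbreviate $f_s(p)=f(s,X_s,p)$. The \emph{realized return} of $a$ from time $s$ on is
\begin{equation}\label{return}
Y^a_s=\int_s^Te^{-K\int_s^ra_z\dd z}f_r(a_r)\dd r+e^{-K\int_s^Ta_z\dd z}g(T,X_T).
\end{equation}
Note that $|Y^a_s|\le\xi_t$ for $s\ge t$. The exploratory problem of \citet{DSXZ} is
\begin{equation}\label{value}
v(t,x)=\sup_aJ^a(t,x),\qquad J^a(t,x)=\E_{t,x}[Y^a_t],
\end{equation}
where the supremum is over all controls. Their notation for $v$ is $v^{\boldsymbol{\Pi}}$.

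A \emph{policy} is a Borel function $\pi:[0,T]\times\R^d\to[0,1]$, which we identify with the control $\pi_s=\pi(s,X_s)$. By \eqref{markov}, its value function $J^\pi$ is Borel and
\begin{equation}\label{condexp}
\E_{t,x}[Y^\pi_s\mid\F_s]=J^\pi(s,X_s).
\end{equation}
Any control can be compared with any policy as follows.

\begin{lemma}\label{lem:pd}
Let $a$ be a control, $\pi$ a policy, and $R_s=e^{-K\int_t^sa_r\dd r}$. Then
\begin{equation}\label{pd}
J^a(t,x)-J^\pi(t,x)=\E_{t,x}\int_t^TR_s\big[f_s(a_s)-f_s(\pi_s)-K(a_s-\pi_s)J^\pi(s,X_s)\big]\dd s.
\end{equation}
\end{lemma}

\subsection{Greedy policies}

Let $w:[0,T]\times\R^d\to\R$ be Borel. At each $(s,x)$, the function $p\mapsto f(s,x,p)-Kp\,w(s,x)$ is continuous and concave on $[0,1]$, with derivative $K(g-w)-\lambda\log\frac{p}{1-p}$ on $(0,1)$. It is therefore maximized by the \emph{greedy policy}
\begin{equation}\label{gamma}
\Gamma w=\frac{1}{1+\exp\big(K(w-g)/\lambda\big)}.
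\end{equation}
In other words, $\pi=\Gamma w$ satisfies
\begin{equation}\label{greedy}
f_s(p)-f_s(\pi_s)\le K(p-\pi_s)\,w(s,X_s)\qquad\text{for all }p\in[0,1].
\end{equation}

\section{Policy iteration}\label{sec:pi}

We first record that Lemma \ref{lem:pd} contains Theorem 3.1 of \citet{DSXZ}.

\begin{theorem}[Policy improvement]\label{thm:improve}
If $\pi$ is a policy and $\tilde\pi=\Gamma J^\pi$, then $J^{\tilde\pi}\ge J^\pi$ on $[0,T]\times\R^d$.
\end{theorem}

Now let the initial guess $J_0$ be any real-valued Borel function, for instance the value function of an initial policy. Policy iteration generates
\begin{equation}\label{iteration}
\pi^{m}=\Gamma J_{m-1},\qquad J_m=J^{\pi^m},\qquad m\ge1.
\end{equation}
The main result follows. Its proof does not use Theorem \ref{thm:improve}.

\begin{theorem}[Factorial convergence]\label{thm:main}
Let $g$ be bounded, and put
\[
B=(K\|g\|_\infty+\lambda\log2)T+\|g\|_\infty .
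\]
Then, for all $n\ge0$ and $(t,x)\in[0,T]\times\R^d$,
\[
0\le v(t,x)-J_{n+1}(t,x)\le 2B\,\frac{(K(T-t))^n}{n!}.
\]
In particular, $J_n\to v$ uniformly.
\end{theorem}

Theorem 3.2 of \citet{DSXZ} asserts that $\|v-J_{n+1}\|_\infty\le2B(2KT)^n/n!$, and so follows at once. Their further assumptions, that $\sigma\sigma'$ is bounded and positive definite and that the initial guess is bounded and continuous, are not needed.

\begin{remark}
\citet{DSXZ} also express the evaluation of a policy $\pi$ through the linear PDE
\[
\partial_tu+\mathscr{L}u-K\pi u+f(\cdot,\cdot,\pi)=0,\qquad u(T,\cdot)=g(T,\cdot),
\]
where $\mathscr{L}$ is the generator of $X$. This describes the same iterates. Indeed, if $g$ is bounded and $u$ is a bounded classical solution, continuous up to time $T$, then by It\^o's formula
\[
e^{-K\int_t^s\pi_z\dd z}u(s,X_s)+\int_t^se^{-K\int_t^r\pi_z\dd z}f_r(\pi_r)\dd r
\]
is a bounded local martingale on $[t,T)$, hence a martingale. Taking expectations and letting $s\uparrow T$ gives $u=J^\pi$. Our proofs do not require such a solution to exist.
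\end{remark}

Although policy improvement is unnecessary for the factorial rate, it can be used to obtain a better one.

\begin{theorem}[A faster rate]\label{thm:faster}
In the setting of Theorem \ref{thm:main}, $\|v-J_{n+1}\|_\infty\le2B\,(KT/n)^n$ for all $n\ge1$.
\end{theorem}

This estimate falls below the trivial bound $2B$ as soon as $n>KT$. By Stirling's formula, the estimate $2B(2KT)^n/n!$ does so only after about $2eKT$ iterations when $KT$ is large.

\section{Conclusions}\label{sec:conclusion}

The factorial convergence of policy iteration for exploratory stopping follows from three features of the problem: the rewards are bounded, the state is an uncontrolled Markov process, and the control changes the discount rate by at most $K$. The entropy enters the proof only through its boundedness and the inequality \eqref{greedy}, which any maximizer satisfies. Like the theorem of \citet{DSXZ}, our results concern exact policy evaluation. They do not address the errors caused by sampling, time discretization or neural network approximation.

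\appendix

\section{Proofs of statements}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:pd}}

Fix a sample path with $\xi_t<\infty$. The functions $R$ and $Y^\pi$ are absolutely continuous on $[t,T]$, with $\dot R_s=-Ka_sR_s$ and, by \eqref{return}, $\dot Y^\pi_s=K\pi_sY^\pi_s-f_s(\pi_s)$ for a.e.\ $s$. The product rule gives
\[
R_sf_s(a_s)+\frac{\mathrm{d}}{\mathrm{d}s}\big(R_sY^\pi_s\big)=R_s\big[f_s(a_s)-f_s(\pi_s)-K(a_s-\pi_s)Y^\pi_s\big].
\]
Integrate over $[t,T]$. Since $R_t=1$ and $Y^\pi_T=g(T,X_T)$, the left side becomes $Y^a_t-Y^\pi_t$. Now take expectations; Fubini's theorem applies because $\xi_t$ is integrable. As $R_s(a_s-\pi_s)$ is bounded and $\F_s$-measurable, \eqref{condexp} allows us to replace $Y^\pi_s$ by $J^\pi(s,X_s)$ on the right side. This is \eqref{pd}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $m\ge2$ and let $a$ be any control. Inserting \eqref{greedy}, with $w=J_{m-1}$ and $p=a_s$, into \eqref{pd} with $\pi=\pi^m$, we get
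\begin{equation}\label{key}
J^a(t,x)-J_m(t,x)\le K\,\E_{t,x}\int_t^TR_s(\pi^m_s-a_s)\,(J_m-J_{m-1})(s,X_s)\dd s.
\end{equation}
Put $\phi_n(t)=2B(K(T-t))^n/n!$. We show by induction on $n\ge0$ that
\begin{equation}\label{band}
v-\phi_n\le J_m\le v\quad\text{on }[0,T]\times\R^d,\qquad\text{for \emph{every} }m\ge n+1.
\end{equation}
The upper bound holds by \eqref{value}. The lower bound holds for $n=0$ because every realized return lies in $[-B,B]$.

Assume \eqref{band} for $n$, and let $m\ge n+2$. Both $J_m$ and $J_{m-1}$ lie between $v-\phi_n$ and $v$, so $|J_m-J_{m-1}|\le\phi_n$. Since $|R_s(\pi^m_s-a_s)|\le1$, inequality \eqref{key} gives
\[
J^a(t,x)-J_m(t,x)\le K\int_t^T\phi_n(s)\dd s=\phi_{n+1}(t).
\]
Taking the supremum over $a$ proves \eqref{band} for $n+1$. The theorem is the case $m=n+1$ of \eqref{band}. \qed

\subsection{Proof of Theorem \ref{thm:improve}}

Take $a=\tilde\pi$ in \eqref{pd}. The integrand is nonnegative by \eqref{greedy}, applied to the greedy policy $\tilde\pi=\Gamma J^\pi$ and the action $p=\pi_s$. \qed

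\subsection{Proof of Theorem \ref{thm:faster}}

By Theorem \ref{thm:improve} we have $J_1\le J_2\le\cdots$, and hence $\pi^2\ge\pi^3\ge\cdots$ by \eqref{gamma}. Fix $n\ge1$ and define the nonnegative functions
\begin{align*}
D_k&=J_{k+1}-J_k\quad(1\le k\le n), & D_{n+1}&=v-J_{n+1},\\
q_k&=\pi^k-\pi^{k+1}\quad(2\le k\le n), & q_{n+1}&=\pi^{n+1}.
\end{align*}
The $q_k$ telescope: $q_2+\cdots+q_{n+1}=\pi^2\le1$.\footnote{For bang-bang policies, the corresponding fact is that the sets on which successive policies switch are disjoint. \citet[Section 4.1]{WZ} use this for a different purpose.}

Apply \eqref{key} with $m=k$, taking $a=\pi^{k+1}$ if $k\le n$. If $k=n+1$, use $R_s(\pi^{n+1}_s-a_s)\le\pi^{n+1}_s$ and take the supremum over $a$. In both cases,
\begin{equation}\label{rec}
D_k(t,x)\le K\,\E_{t,x}\int_t^T(q_kD_{k-1})(s,X_s)\dd s,\qquad 2\le k\le n+1.
\end{equation}
Let $A_k(s)=K\int_s^Tq_k(r,X_r)\dd r$ and $P_k=A_2\cdots A_k$, with $P_1=1$. We claim that
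\[
D_k(t,x)\le2B\,\E_{t,x}[P_k(t)]\qquad\text{for all }(t,x)\text{ and }1\le k\le n+1.
\]
This is clear for $k=1$. If it holds for $k-1$, then \eqref{markov} and the fact that $P_{k-1}$ is nonincreasing in time give $D_{k-1}(s,X_s)\le2B\,\E_{t,x}[P_{k-1}(t)\mid\F_s]$ for $s\ge t$. We substitute this into \eqref{rec} and use the $\F_s$-measurability of $q_k(s,X_s)$ to obtain $D_k(t,x)\le2B\,\E_{t,x}[P_{k-1}(t)A_k(t)]$, which is the claim for $k$.

Finally, $P_{n+1}(t)$ is a product of $n$ nonnegative numbers whose sum is at most $KT$. By the inequality of arithmetic and geometric means, it is at most $(KT/n)^n$. \qed

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1989)]{BT}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1989).
\emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall.

\bibitem[Bo et~al.(2026)]{BHW}
Bo, L., Huang, Y., and Wang, J. (2026).
Model-free reinforcement learning for continuous time optimal stopping: A stochastic maximum principle approach. arXiv:2611.36085.

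\bibitem[Chee et~al.(2026)]{CFL}
Chee, D., Frikha, N., and Li, L. (2026).
Entropy-regularized penalization schemes and reflected BSDEs with singular generators. arXiv:2602.18078.

\bibitem[Dai et~al.(2024)]{DSXZ}
Dai, M., Sun, Y., Xu, Z.~Q., and Zhou, X.~Y. (2024).
Learning to optimally stop diffusion processes, with financial applications. arXiv:2408.09242. Theorem numbers refer to the version dated August 11, 2025.

\bibitem[Dong(2024)]{Dong}
Dong, Y. (2024).
Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. \emph{SIAM Journal on Control and Optimization}, 62(3):1590--1614.

\bibitem[Huang et~al.(2025)]{HLYZ}
Huang, Y., Li, M., Yu, X., and Zhou, Z. (2025).
Continuous-time reinforcement learning for optimal switching over multiple regimes. arXiv:2512.04697.

\bibitem[Kakade and Langford(2002)]{KL}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning. In \emph{Proceedings of the 19th International Conference on Machine Learning}, pages 267--274.

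\bibitem[Stroock and Varadhan(1979)]{SV}
Stroock, D.~W. and Varadhan, S.~R.~S. (1979).
\emph{Multidimensional Diffusion Processes}. Springer.

\bibitem[Wang et~al.(2020)]{WZZ}
Wang, H., Zariphopoulou, T., and Zhou, X.~Y. (2020).
Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198):1--34.

\bibitem[Wang and Zhou(2026)]{WZ}
Wang, Z. and Zhou, Z. (2026).
Increasing-cap policy iteration for multidimensional optimal stopping. arXiv:2612.36162.

\bibitem[Ye et~al.(2025)]{YWP}
Ye, J., Wong, H.~Y., and Park, K. (2025).
Robust exploratory stopping under ambiguity in reinforcement learning. arXiv:2510.10260.

\bibitem[Zhao et~al.(2023)]{ZTY}
Zhao, H., Tang, W., and Yao, D.~D. (2023).
Policy optimization for continuous reinforcement learning. arXiv:2305.18901.

\end{thebibliography}

\end{document}
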